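# Tight Group Privacy Amplification for All Concentrated Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling strengthens the privacy of groups of users. Schuchardt, Stoian, Kosmala and Günnemann quantified this effect tightly for the Gaussian mechanism, using the geometry of Gaussian mixtures. We show that their Rényi guarantee does not require Gaussian noise. At every integer order, their bound for removing $K$ records holds for *every* base mechanism with the same zero-concentrated differential privacy (zCDP) parameter, and for *every* combination of at most $K$ insertions and removals. This determines the exact worst-case group privacy of Poisson-subsampled zCDP mechanisms at these orders, also under adaptive composition. We obtain corresponding tight results for adding or removing a group under sampling with and without replacement. Finally, we prove that integer orders are necessary: at each non-integer order, and for approximate differential privacy at each $\varepsilon\ge0$, some zCDP mechanism exceeds the Gaussian removal bound.

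## 1 Introduction

Private learning algorithms typically apply a base mechanism to a random batch, repeat this many times, and track the accumulated privacy loss through Rényi divergences [2, 3]. For a single record, the effect of Poisson subsampling on these divergences is well understood. At integer orders, one binomial formula applies to all base mechanisms [4–6].

For groups of $K$ records, the picture is less complete. Schuchardt et al. [1] used conditional couplings to reduce the problem to a maximization over mixture components. They solved it for the Gaussian mechanism [1, Thm. 3.8], the Laplace mechanism and randomized response.

Two questions remain. First, what can be guaranteed for other mechanisms? The multivariate discrete Gaussian, the exponential mechanism and adaptive combinations of such primitives are usually analyzed through zCDP [7–9]. The general Rényi group bounds that apply to them [1, 10] can be far weaker than the Gaussian bound. Second, which mix of insertions and removals is worst for these mechanisms? Even for Gaussian noise, [1] and subsequent work [11] evaluate all $K+1$ cases.

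We answer both questions at integer orders $\alpha\ge2$. For any $\rho$-zCDP base mechanism, subsampling rate $r$, and datasets that differ by at most $K$ insertions and removals, the Rényi divergence is at most

$$
\frac1{\alpha-1}\log \mathbb E\exp\Big(2\rho\sum_{1\le i<j\le\alpha}N_iN_j\Big),
\qquad N_1,\dots,N_\alpha\overset{\text{iid}}{\sim}\mathrm{Binom}(K,r).
$$

This is exactly the value in [1, Thm. 3.8] for $K$ removals. Our contributions are that we

- extend this tight bound from the Gaussian mechanism to all zCDP mechanisms and all group modifications, using only Rényi orders up to $\alpha K$,
- sharpen the unconditional transport bound of [1] for zCDP mechanisms under arbitrary subsampling schemes,
- derive tight group guarantees for zCDP mechanisms with fixed-size batches,
- and show that the extension fails at all non-integer orders and for approximate differential privacy.

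## 2 Background and preliminaries

**Problem setting.** We follow the notation of [1]. Datasets are finite sets of records. A subsampling scheme $S$ draws batch $y$ from dataset $x$ with probability $s_x(y)$. A base mechanism $B$ has output density $b_y$ with respect to a fixed measure on an arbitrary output space. The subsampled mechanism $M=B\circ S$ has density $m_x=\sum_y s_x(y)b_y$.

**Relations and subsampling schemes.** Batches are neighbors under *insertion/removal* if one arises from the other by adding a record, and under *substitution* if one record is exchanged. We write $d$ for the induced shortest-path distance. Poisson subsampling keeps each record independently with probability $r\in(0,1]$. Subsampling without or with replacement makes $q$ uniform draws.

**Divergences.** For densities $p,p'$ and $\beta>1$, let

$$
\Lambda_\beta(p\|p')=\int p^\beta (p')^{1-\beta},\qquad D_\beta=\frac{\log\Lambda_\beta}{\beta-1}.
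$$

We set $\Lambda_\beta=\infty$ unless $p\ll p'$, and $\Lambda_1=1$. Rényi differential privacy (RDP) bounds $D_\beta$. Approximate differential privacy bounds the hockey stick divergence $H_\alpha(p\|p')=\int\max\{p-\alpha p',0\}$ at $\alpha=e^\varepsilon$. Both $\Lambda_\beta$ and $H_\alpha$ are jointly convex in $(p,p')$.

**Concentrated differential privacy.** Throughout, $\rho>0$.

**Definition 2.1.** Densities $p,p'$ are *$(\rho,\omega)$-close* if $\Lambda_\beta(p\|p')$ and $\Lambda_\beta(p'\|p)$ are at most $e^{\rho\beta(\beta-1)}$ for all real $1<\beta\le\omega$. A base mechanism is *$(\rho,\omega)$-concentrated* if $b_y,b_{y'}$ are $(\rho,\omega)$-close for all neighboring batches.

This is truncated concentrated differential privacy [12], and $\omega=\infty$ gives $\rho$-zCDP [7]. The Gaussian mechanism with $\ell_2$-sensitivity $L_2$ and noise scale $\sigma$ is $\rho$-zCDP for $\rho=L_2^2/(2\sigma^2)$.

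**Gaussian group privacy amplification.** Let $\phi_s$ be the density of $\mathcal N(s,1/(2\rho))$. The result we build on reads as follows.

**Proposition 2.2** ([1, Thm. 3.8]). *Let $B$ be a Gaussian mechanism with $\rho=L_2^2/(2\sigma^2)$, and let $S$ be Poisson subsampling. Let $x'$ arise from $x$ by $K_-$ removals and $K_+$ insertions, and let $N_\pm\sim\mathrm{Binom}(K_\pm,r)$. For $\Psi\in\{H_\alpha,\Lambda_\alpha\}$,*

$$
\Psi(m_x\|m_{x'})\le\Psi\big(\mathbb E\phi_{N_-}\,\|\,\mathbb E\phi_{-N_+}\big).
$$

For integer $\alpha$, completing the square gives

$$
\phi_{k_1}\cdots\phi_{k_\alpha}\,\phi_0^{1-\alpha}
=\exp\Big(2\rho\sum_{i<j}k_ik_j\Big)\,\phi_{k_1+\dots+k_\alpha}. \tag{1}
$$

Let $N\ge0$ be a finitely supported random variable. We call independent copies $N_1,\dots,N_\alpha$ its *replicas*. By (1),

$$
G_\alpha(N):=\mathbb E\exp\Big(2\rho\sum_{i<j}N_iN_j\Big)=\Lambda_\alpha(\mathbb E\phi_N\|\phi_0). \tag{2}
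$$

## 3 Gaussian amplification guarantees without Gaussian noise

Our goal is to bound $\Lambda_\alpha(m_x\|m_{x'})$ when only the divergences between neighboring batches are known. Unless stated otherwise, $\alpha\ge2$ is an integer.

There are two obstacles. Expanding $m_x^\alpha$ produces integrals of many different densities, whereas our assumption concerns pairs. Moreover, insertions put a mixture in the denominator, which cannot be expanded in this way.

For the first obstacle, we show that the integrated form of (1) survives as an inequality (proof in Appendix A).

**Lemma 3.1.** *Let $p,v,f_1,\dots,f_\alpha$ be mutually absolutely continuous densities. Let $d_1,\dots,d_\alpha,t\ge0$ and $R=\sum_jd_j+(\alpha-1)t$. Assume:*

1. *If $d_j=0$, then $f_j=p$. Otherwise, $\Lambda_\beta(f_j\|p)\le e^{\rho d_j^2\beta(\beta-1)}$ at $\beta=R/d_j$.*
2. *If $t=0$, then $v=p$. Otherwise, $\Lambda_\beta(p\|v)\le e^{\rho t^2\beta(\beta-1)}$ at $\beta=1+R/t$.*

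*Then*

$$
\int f_1\cdots f_\alpha\,v^{1-\alpha}\le\exp\Big(2\rho\sum_{i<j}(d_i+t)(d_j+t)\Big).
$$

The case $t=0$ already yields a transport bound for every subsampling scheme (proof in Appendix A).

**Theorem 3.2.** *Let $B$ be $\rho$-zCDP. Let $\gamma$ be a coupling of $s_x$ and $s_{x'}$ supported on pairs at finite distance. Draw $Y'\sim s_{x'}$, and then draw $Y_1,\dots,Y_\alpha$ independently from $\gamma(\cdot\mid Y')$. Then*

$$
\Lambda_\alpha(m_x\|m_{x'})\le\mathbb E\exp\Big(2\rho\sum_{i<j}d(Y_i,Y')\,d(Y_j,Y')\Big).
$$

For comparison, [1, Thm. 3.3] combined with zCDP group privacy gives $\mathbb E\,e^{\rho\alpha(\alpha-1)d(Y_1,Y')^2}$. This amounts to making all $Y_j$ identical, which by the AM–GM inequality can only increase the expectation.

Theorem 3.2 gains nothing from the randomness of inserted records, because it conditions on $Y'$. To overcome this second obstacle, we assign to a record sampled at rate $r$ the *effective distance*

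$$
\tau(r)=\sqrt{\frac{\log\big(1+r^2(e^{2\rho}-1)\big)}{2\rho}}.
$$

We have $\tau(r)\le\tau(1)=1$, and convexity of the exponential gives $\tau(r)\ge r$. In the insertion direction, the record is no more visible than a deterministic Gaussian shift of this size (proof in Appendix B).

**Lemma 3.3.** *Let $p,p'$ be $(\rho,\omega)$-close with $\omega\ge2$. For all real $\beta\ge2$ with $r\beta\le\omega$,*

$$
\Lambda_\beta\big(p\,\|\,(1-r)p+rp'\big)\le e^{\rho\,\tau(r)^2\beta(\beta-1)}.
$$

We can now bound divergences with mixtures on both sides, such as the costs in [1, Thms. 3.4 and 3.7].

**Theorem 3.4.** *Let $K\ge1$, and let $g_-,g_+$ be disjoint sets with $|g_-|+|g_+|\le K$. Let $(p_A)_{A\subseteq g_-\cup g_+}$ be densities such that $p_A$ and $p_{A\cup\{a\}}$ are always $(\rho,\alpha K)$-close. Sample each element $a$ independently with probability $r_a\in(0,1]$, and let $A_\pm$ be the sampled part of $g_\pm$. With $t=\sum_{a\in g_+}\tau(r_a)$,*

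$$
\Lambda_\alpha\big(\mathbb E\,p_{A_-}\,\|\,\mathbb E\,p_{A_+}\big)\;\le\;G_\alpha(|A_-|+t)\;\le\;G_\alpha(|A_-|+|A_+|).
$$

*Proof sketch* (full proof in Appendix B). We insert the elements of $g_+$ one at a time. Lemma 3.3 shows that the denominator is at effective distance $t$ from $p_\emptyset$. Expanding the numerator and applying Lemma 3.1 gives the first inequality. For the second, we replace the deterministic distance $t$ by the random count $|A_+|$. Harris's correlation inequality shows that this can only increase $G_\alpha$. ∎

### 3.1 Tight group privacy amplification

Our main result follows by averaging over the records that both datasets share.

**Theorem 3.5.** *Let $M=B\circ S$, where $S$ is Poisson subsampling with rate $r$. Let $\alpha\ge2$ and $K\ge1$ be integers, and let $B$ be $(\rho,\alpha K)$-concentrated under insertion/removal. For all datasets with $|x\setminus x'|+|x'\setminus x|\le K$,*

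$$
\Lambda_\alpha(m_x\|m_{x'})\le G_\alpha(N),\qquad N\sim\mathrm{Binom}(K,r). \tag{3}
$$

*For all $\alpha,K,r,\rho$, equality is attained by a $\rho$-zCDP base mechanism.*

*Proof.* Let $g_-=x\setminus x'$, $g_+=x'\setminus x$ and

$$
p_A=\sum_{y\subseteq x\cap x'}s_{x\cap x'}(y)\,b_{y\cup A}.
$$

By joint convexity, $p_A$ and $p_{A\cup\{a\}}$ are $(\rho,\alpha K)$-close. We have $m_x=\mathbb E\,p_{A_-}$ and $m_{x'}=\mathbb E\,p_{A_+}$. The count $|A_-|+|A_+|$ is stochastically dominated by $N$, so Theorem 3.4 gives (3).

For equality, let $x=x'\cup g$ with $K$ new records $g$, and let $b_y=\phi_{|y\cap g|}$. Then $m_x=\mathbb E\phi_N$ and $m_{x'}=\phi_0$, and (2) applies. ∎

The same proof allows record-dependent sampling rates, with $N$ the number of differing records that are sampled.

**Composition.** Consider an adaptive sequence of subsampled mechanisms with fresh batches and predetermined parameters. By RDP composition [3], the product of the bounds (3) holds for the whole transcript. Independent copies of the Gaussian example attain this product on one pair of datasets. The guarantee is therefore tight for any number of iterations.

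**Discrete Gaussian noise.** Adding independent discrete Gaussian noise of scale $\sigma$ to each coordinate of a $\mathbb Z^D$-valued function is $\rho$-zCDP with $\rho=L_2^2/(2\sigma^2)$ [8]. Hence (3) holds in every dimension. If $\mathbf v\in\mathbb Z^D$ has length $L_2$, then (1) also holds for integers $k_j$ when $\phi_k$ is replaced by the discrete Gaussian centered at $k\mathbf v$. The function $y\mapsto|y\cap g|\,\mathbf v$ thus attains (3), so the bound is also tight in the mechanism-specific sense of [1].

**Evaluation.** Define the polynomial

$$
P(u)=\sum_{k=0}^K\mathrm{Binom}(k\mid K,r)\,e^{-\rho k^2}u^k. \tag{4}
$$

If $P(u)^\alpha=\sum_s a_su^s$, then $G_\alpha(N)=\sum_s a_se^{\rho s^2}$. This takes $O(\alpha^2K^2)$ operations and requires no quadrature.

### 3.2 Fixed-size batches

Ganesh [13] gave tight Gaussian guarantees for adding or removing a group under sampling without replacement. At integer orders, the resulting Rényi bound also extends to all zCDP mechanisms (proof in Appendix C).

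**Theorem 3.6.** *Let $B$ be $\rho$-zCDP under substitution of batch elements. Let $x'\subset x$ with $|x'|=n\ge q$ and $|x|=n+K$. Let $S$ sample $q$ records without or with replacement, and let $N$ be the number of draws of $S(x)$ that lie in $x\setminus x'$. For every integer $\alpha\ge2$,*

$$
\max\{\Lambda_\alpha(m_x\|m_{x'}),\,\Lambda_\alpha(m_{x'}\|m_x)\}\le G_\alpha(N).
$$

*Equality is attained by a Gaussian base mechanism.*

### 3.3 Where mechanism-specific information is needed

Proposition 2.2 also covers non-integer orders and hockey stick divergences. In these cases, the zCDP parameter alone is insufficient for the Gaussian removal bound.

**Theorem 3.7.** *Let $K\ge1$, $r\in(0,1)$, $\rho>0$ and $N\sim\mathrm{Binom}(K,r)$. Let $\Psi=\Lambda_\alpha$ with non-integer $\alpha>1$, or $\Psi=H_\alpha$ with $\alpha\ge1$. There are a $\rho$-zCDP base mechanism and datasets $x'\subset x$ with $|x\setminus x'|=K$ such that, under Poisson subsampling with rate $r$,*

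$$
\Psi(m_x\|m_{x'})>\Psi(\mathbb E\phi_N\|\phi_0).
$$

*Proof sketch* (full proof in Appendix D). We multiply all Gaussian components by a common oscillating factor that preserves zCDP. If no such factor increases $\Psi$, the integrand of the divergence must extend to an entire function. This is impossible for the listed divergences. ∎

### 3.4 Limitations and future work

**Limitations.** We do not determine the exact worst case at non-integer orders. Since $\beta\mapsto\log\Lambda_\beta$ is convex, interpolating the logarithm of (3) between consecutive integers gives a valid bound. Tightness refers to the worst case over the class of mechanisms and over all modifications of size $K$. A particular mechanism or modification may be more private, and conversion from RDP to approximate differential privacy remains lossy.

**Future work.** Natural next cases are substitutions with fixed-size batches and batches that are correlated across iterations.

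## 4 Analytical evaluation

We compare Theorem 3.5 with three existing ways to certify Rényi group privacy for a general $\rho$-zCDP mechanism. Let $N\sim\mathrm{Binom}(K,r)$ and $w=1-(1-r)^K$.

**Mechanism-agnostic guarantees.** For nested datasets, Jiang et al. [10, Thm. 3.1] bound $\Lambda_\alpha$ by $J_\alpha$, and [1, App. N.4] bounds it by $2U_\alpha$, where

$$
J_\alpha=\mathbb E\,e^{\rho\alpha(\alpha-1)N^2},\qquad
U_\alpha=\sum_{l=0}^\alpha\mathrm{Binom}(l\mid\alpha,w)\;\mathbb E\big[e^{\rho\, l(l-1)N^2}\,\big|\,N\ge1\big].
$$

We drop the factor 2, which favors this baseline.

**Post-hoc group privacy.** Alternatively, one can take a single-record RDP curve valid for all subsampled $\rho$-zCDP mechanisms and apply the weak triangle inequality [3, 7] $K-1$ times. We allow the best such curve and the best intermediate orders.

**Proposition 4.1.** *We always have $G_\alpha(N)\le U_\alpha\le J_\alpha$. Now fix integers $K,\alpha\ge2$ and $c\in(0,1)$. Let $r\to0$ with $\rho=c\log(1/r)/(K(\alpha-1))$. Then $\log G_\alpha(N)\to0$, whereas*

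1. *$U_\alpha$ and $J_\alpha$ diverge if $c>c_1:=\frac{K+\alpha-1}{K\alpha}$,*
2. *every post-hoc bound diverges if $c>c_2:=K(\alpha-1)\big((\frac{\alpha}{\alpha-1})^{1/K}-1\big)$.*

*Both $c_1$ and $c_2$ are smaller than 1.*

The proof is in Appendix E. For a fixed Rényi budget and $r\to0$, our bound thus admits a $\rho$ that is asymptotically at least $K\alpha/(K+\alpha-1)$ times larger than the mechanism-agnostic guarantees allow.

As an example, take $K=\alpha=8$, $r=10^{-3}$ and $\rho=1/32$. The estimates in Appendix E show that our bound on $D_\alpha$ is below $0.044$, while those from $U_\alpha$ and $J_\alpha$ exceed $3.2$. The noise saving over optimized post-hoc analysis is smaller, since $c_2\to1$ as $\alpha\to\infty$.

## 5 Related work

**Amplification for a single record.** Expanding integer moments goes back to the moments accountant [2]. Zhu and Wang [4] and Mironov et al. [5] obtained tight formulas for particular mechanisms. Steinke [6] handled general mechanisms by bounding the insertion divergence through removal divergences. The case $K=1$ of Theorem 3.5 is therefore known. The additional feature of Lemma 3.3 is that its bound on $D_\beta$ is linear in $\beta$, which lets us chain it across a group.

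**Group privacy amplification.** The closest works are [1], [10] and [13]. The last builds on the Gaussian mixture reduction of [14]. The tight results in [1, 13] use the form of the base mechanism, while [10] treats general mechanisms through convexity. To our knowledge, the exact worst case over zCDP mechanisms was not known for $K\ge2$ and $r<1$.

**Gaussian mixtures.** Expansions like (2) are standard in the analysis of structured sampling, see for example [15]. Lebeda et al. [16] discuss the asymmetry between insertion and removal under composition. Bok [17] studies Gaussian Rényi accounting under substitution, where two-dimensional worst cases arise.

**Proof ingredients.** Lemma A.1 is the group privacy argument of Bun and Steinke [7], with the required orders made explicit. The coupling in Appendix C follows [13]. The perturbation in Appendix D adapts the classical Stieltjes–Heyde construction of distinct distributions with lognormal moments [18].

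## 6 Conclusion

At integer Rényi orders, the Gaussian mechanism with $K$ removed records is a worst case among all Poisson-subsampled zCDP mechanisms and all modifications of $K$ records. A Gaussian group accountant restricted to these orders can therefore be used unchanged for any zCDP base mechanism. The same bound is invalid for this class at every non-integer order, and so is its analogue for approximate differential privacy.

## A Proof of the transport bound

Close densities are mutually absolutely continuous. Whenever we form ratios, we work on their common support.

### A.1 Chaining Rényi bounds

**Lemma A.1.** *Let $f_0,\dots,f_n$ be mutually absolutely continuous densities. Let $s_1,\dots,s_n>0$, $s=\sum_ms_m$ and $\beta>1$. Suppose that, for every $m$,*

$$
\Lambda_\eta(f_m\|f_{m-1})\le e^{\rho s_m^2\eta(\eta-1)}\quad\text{for all }\eta\in[\beta,\beta s/s_m].
$$

*Then $\Lambda_\beta(f_n\|f_0)\le e^{\rho s^2\beta(\beta-1)}$.*

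*Proof.* Let $C=\beta(\beta-1)s$ and $h_m=\beta s-(s_1+\dots+s_m)$, so that $h_0=\beta s$ and $h_n=(\beta-1)s$. Define

$$
\eta_m=\frac{h_{m-1}}{s_m},\qquad
\lambda_m=C\Big(\frac1{h_m}-\frac1{h_{m-1}}\Big)=\frac{Cs_m}{h_mh_{m-1}}.
$$

Since $\beta s\ge h_{m-1}\ge(\beta-1)s+s_m\ge\beta s_m$, the order $\eta_m$ lies in the assumed range. Also, $\eta_m-1=h_m/s_m$. The $\lambda_m$ are positive and sum to 1, and

$$
\prod_m\big(f_m^{\eta_m}f_{m-1}^{1-\eta_m}\big)^{\lambda_m}
=\prod_m f_m^{C/h_m}f_{m-1}^{-C/h_{m-1}}=f_n^\beta f_0^{1-\beta}.
$$

Hölder's inequality gives $\log\Lambda_\beta(f_n\|f_0)\le\sum_m\lambda_m\,\rho\, h_{m-1}h_m=\rho Cs$. ∎

### A.2 Proof of Lemma 3.1

If $R=0$, both sides equal 1. Otherwise, write the integral as

$$
\mathbb E_p\Big[(p/v)^{\alpha-1}\prod_j (f_j/p)\Big].
$$

The weights $d_1/R,\dots,d_\alpha/R$ and $(\alpha-1)t/R$ sum to 1. Any factor with weight zero is identically 1 and can be omitted. Hölder's inequality bounds the expectation by

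$$
\Lambda_{1+R/t}(p\|v)^{(\alpha-1)t/R}\prod_j\Lambda_{R/d_j}(f_j\|p)^{d_j/R}.
$$

By assumption, its logarithm is at most

$$
\rho(\alpha-1)t(R+t)+\rho\sum_jd_j(R-d_j)=\rho\Big(R^2-\sum_jd_j^2+(\alpha-1)t^2\Big).
$$

Expanding $R^2$, the last bracket equals

$$
2\sum_{i<j}d_id_j+2(\alpha-1)t\sum_jd_j+\alpha(\alpha-1)t^2=2\sum_{i<j}(d_i+t)(d_j+t).\qquad\blacksquare
$$

### A.3 Proof of Theorem 3.2

By joint convexity and conditional independence,

$$
\Lambda_\alpha(m_x\|m_{x'})\le\mathbb E\,\Lambda_\alpha\big(\mathbb E[b_{Y_1}\mid Y']\,\|\,b_{Y'}\big)
=\mathbb E\int b_{Y_1}\cdots b_{Y_\alpha}\,b_{Y'}^{1-\alpha}.
$$

Apply Lemma A.1 with unit steps along a shortest path from $Y'$ to $Y_j$. This verifies the first assumption of Lemma 3.1 with $d_j=d(Y_j,Y')$. That lemma with $p=v=b_{Y'}$ and $t=0$ completes the proof. ∎

## B Proof of the two-sided mixture bound

### B.1 Proof of Lemma 3.3

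Let $X=p'/p$ and take expectations under $p$, so that $\mathbb EX=1$. For real $\gamma$, define

$$
I(\gamma)=\mathbb E\int_1^X(X-u)\,u^{\gamma-2}\,du\in[0,\infty].
$$

The inner integral is the integral of $|X-u|\,u^{\gamma-2}$ over the interval between 1 and $X$. Hence $I$ is convex. For $\gamma\notin\{0,1\}$, Taylor's formula gives

$$
I(\gamma)=\frac{\mathbb EX^\gamma-1}{\gamma(\gamma-1)}.
$$

Since $\mathbb EX^\eta=\Lambda_\eta(p'\|p)$ and $\mathbb EX^{1-\eta}=\Lambda_\eta(p\|p')$, closeness implies

$$
\max\{I(\eta),I(1-\eta)\}\le\frac{e^{\rho\eta(\eta-1)}-1}{\eta(\eta-1)}\qquad\text{for }1<\eta\le\omega. \tag{5}
$$

The quantity to be bounded is $\mathbb EF(X)$ with $F(u)=(1-r+ru)^{1-\beta}$. The weighted AM–GM inequality gives $1-r+ru\ge u^r$, so

$$
F''(u)=\beta(\beta-1)r^2(1-r+ru)^{-\beta-1}\le\beta(\beta-1)r^2u^{-r(\beta+1)}.
$$

Expand $F$ around 1 with integral remainder. The linear term has mean zero, so

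$$
\mathbb EF(X)\le1+\beta(\beta-1)r^2\,I(\gamma),\qquad\gamma=2-r(\beta+1)<2. \tag{6}
$$

**Case 1: $\gamma\ge-1$.** By convexity and (5),

$$
I(\gamma)\le\max\{I(-1),I(2)\}\le\tfrac12(e^{2\rho}-1).
$$

As $\beta(\beta-1)/2\ge1$, Bernoulli's inequality and (6) give

$$
\mathbb EF(X)\le\big(1+r^2(e^{2\rho}-1)\big)^{\beta(\beta-1)/2}=e^{\rho\tau(r)^2\beta(\beta-1)}.
$$

**Case 2: $\gamma<-1$.** Let $\eta=1-\gamma=r(\beta+1)-1>2$. Since $r\le1$, we have $\eta\le r\beta\le\omega$ and $\eta-1\le r(\beta-1)$. Thus $\eta(\eta-1)\le z:=r^2\beta(\beta-1)$.

The function $u\mapsto(e^{\rho u}-1)/u$ is increasing, so (5) gives $I(\gamma)\le(e^{\rho z}-1)/z$. By (6), $\mathbb EF(X)\le e^{\rho z}$. The claim follows from $r\le\tau(r)$. ∎

### B.2 Proof of Theorem 3.4

Write $p=p_\emptyset$ and $v=\mathbb E\,p_{A_+}$.

**Removed elements.** For nonempty $A\subseteq g_-$, add its elements one at a time. Lemma A.1 with unit steps gives

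$$
\Lambda_\beta(p_A\|p)\le e^{\rho|A|^2\beta(\beta-1)}\qquad\text{if }\beta\ge1\text{ and }\beta|A|\le\alpha K. \tag{7}
$$

The case $\beta=1$ is trivial.

**Inserted elements.** If $g_+=\emptyset$, then $v=p$ and $t=0$. Otherwise, enumerate $g_+=\{a_1,\dots,a_n\}$. Let $C_m=A_+\cap\{a_1,\dots,a_m\}$ and $v_m=\mathbb E\,p_{C_m}$. Then $v_0=p$, $v_n=v$, and

$$
v_m=(1-r_{a_m})\,v_{m-1}+r_{a_m}\,\mathbb E\,p_{C_{m-1}\cup\{a_m\}}.
$$

By joint convexity, the two densities on the right are $(\rho,\alpha K)$-close. Write $\tau_m=\tau(r_{a_m})\ge r_{a_m}$. Lemma 3.3 yields

$$
\Lambda_\eta(v_{m-1}\|v_m)\le e^{\rho\tau_m^2\eta(\eta-1)}\qquad\text{for }2\le\eta\le\alpha K/\tau_m.
$$

Apply Lemma A.1 to the sequence $v_n,\dots,v_0$ with steps $\tau_n,\dots,\tau_1$. This gives

$$
\Lambda_\beta(p\|v)\le e^{\rho t^2\beta(\beta-1)}\qquad\text{if }\beta\ge2\text{ and }\beta t\le\alpha K. \tag{8}
$$

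**First inequality.** Let $A_1,\dots,A_\alpha$ be independent copies of $A_-$. Then

$$
\Lambda_\alpha(\mathbb E\,p_{A_-}\|v)=\mathbb E\int p_{A_1}\cdots p_{A_\alpha}\,v^{1-\alpha}.
$$

Fix these sets, and let $d_j=|A_j|$ and $R=\sum_jd_j+(\alpha-1)t$. Since $t\le|g_+|$, we have $R+t\le\alpha K$. If $d_j>0$, the order $R/d_j$ is therefore covered by (7). If $t>0$, the order $1+R/t\ge\alpha\ge2$ is covered by (8).

Lemma 3.1 bounds the integral by $\exp\big(2\rho\sum_{i<j}(d_i+t)(d_j+t)\big)$. Taking expectations gives $G_\alpha(|A_-|+t)$.

**Second inequality.** Let $Z_1,\dots,Z_\alpha$ be independent copies of $|A_+|$. It suffices to prove, for fixed nonnegative integers $d_j$, that

$$
\exp\Big(2\rho\sum_{i<j}(d_i+t)(d_j+t)\Big)\le\mathbb E\exp\Big(2\rho\sum_{i<j}(d_i+Z_i)(d_j+Z_j)\Big). \tag{9}
$$

Choose disjoint index sets $E_j$ and independent Bernoulli variables $\xi_k$ with means $r_k$ such that $d_j+Z_j=\sum_{k\in E_j}\xi_k$. Here $E_j$ has $d_j$ indices with mean 1, and one index with mean $r_a$ for each $a\in g_+$. Because $\tau(1)=1$, we have $\sum_{k\in E_j}\tau(r_k)=d_j+t$.

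Harris's inequality [19] states that $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$ for coordinatewise nondecreasing functions of independent Bernoulli variables. By induction, it extends to any finite product of nonnegative nondecreasing functions. Taking products over unordered pairs $\{k,l\}$ from different sets $E_j$, the right side of (9) is

$$
\mathbb E\prod_{\{k,l\}}e^{2\rho\xi_k\xi_l}\ge\prod_{\{k,l\}}(1+\kappa\, r_kr_l),\qquad\kappa=e^{2\rho}-1.
$$

The function $\ell(u)=\log(1+e^u)$ is log-concave, since $\ell\ell''\le(\ell')^2$ is equivalent to $\log(1+e^u)\le e^u$. Evaluating it at the midpoint of $\log(\kappa r_k^2)$ and $\log(\kappa r_l^2)$ gives

$$
\log(1+\kappa r_kr_l)\ge\sqrt{\log(1+\kappa r_k^2)\log(1+\kappa r_l^2)}=2\rho\,\tau(r_k)\tau(r_l).
$$

Summing over the pairs proves (9). ∎

## C Proof of the fixed-size guarantee

We prove Theorem 3.6. Let $g=x\setminus x'$.

**Coupling.** For sampling without replacement, let $\ell=\min\{K,q\}$. Independently draw uniform sequences of distinct records $u_1,\dots,u_q\in x'$ and $a_1,\dots,a_\ell\in g$. For sampling with replacement, let $\ell=q$ and draw all entries independently and uniformly from these sets. For $0\le k\le\ell$, define

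$$
Y_k=\{a_1,\dots,a_k,u_{k+1},\dots,u_q\},\qquad\pi_k=\mathbb E\,b_{Y_k},
$$

with multiplicities where appropriate.

The batch $Y_k$ has the law of $S(x)$ conditioned on $N=k$, and $Y_0$ has the law of $S(x')$. Thus $m_x=\mathbb E\pi_N$ and $m_{x'}=\pi_0$. Consecutive batches differ by one substitution, so $\pi_k$ and $\pi_{k+1}$ are $(\rho,\infty)$-close by joint convexity.

**Reduction to independent sampling.** In both cases, $N$ is distributed as a sum of $\ell$ independent Bernoulli variables with positive means $r_1,\dots,r_\ell$. With replacement, $N$ is binomial. Without replacement, it is hypergeometric, and its generating polynomial has only real roots [20]. This polynomial has degree $\ell$, nonnegative coefficients and value 1 at $u=1$. It therefore factors as $\prod_{a=1}^{\ell}(1-r_a+r_au)$.

Set $p_A=\pi_{|A|}$ for $A\subseteq[\ell]=\{1,\dots,\ell\}$. Theorem 3.4 with $(g_-,g_+)=([\ell],\emptyset)$ and $(\emptyset,[\ell])$ gives the two bounds.

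**Tightness.** Let $b_y=\phi_k$, where $k$ counts the elements of $y$ in $g$ with multiplicity. This mechanism is $\rho$-zCDP under substitution and attains the bound by (2). ∎

## D Necessity of integer orders

### D.1 Roots of the mixture polynomial

We first record a fact that follows from a classical interlacing argument.

**Lemma D.1.** *For $r\in(0,1)$, the polynomial $P$ in (4) has $K$ distinct negative roots.*

*Proof.* Let $Q_K(u)=P(-u)$ and $\lambda=e^{2\rho}>1$. Pascal's rule gives

$$
Q_{K+1}(u)=(1-r)Q_K(u)-re^{-\rho}u\,Q_K(u/\lambda).
$$

We show inductively that $Q_K$ has roots $0<u_1<\dots<u_K$ with $u_{j+1}>\lambda u_j$. This is clear for $K=1$.

Set $u_0=0$ and $u_{K+1}=\infty$. Since $Q_K(0)>0$, the sign of $Q_K$ on $(u_j,u_{j+1})$ is $(-1)^j$. For $1\le j\le K$, we have $u_j/\lambda\in(u_{j-1},u_j)$ and $\lambda u_j\in(u_j,u_{j+1})$. By the recursion, $Q_{K+1}$ has sign $(-1)^j$ at both $u_j$ and $\lambda u_j$. It is positive at 0 and has sign $(-1)^{K+1}$ near infinity.

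Hence $Q_{K+1}$ has a root in each of $(0,u_1),(\lambda u_1,u_2),\dots,(\lambda u_K,\infty)$. These $K+1$ roots have the required spacing. ∎

### D.2 Proof of Theorem 3.7

**A family of zCDP mechanisms.** For a finite sum $T(s)=\sum_ja_je^{i\nu_js}$ with real frequencies, define

$$
h_T(z)=\sum_ja_j\,e^{\nu_j^2/(4\rho)}e^{i\nu_jz}.
$$

This function is bounded, is real whenever $T$ is real, and satisfies $\int h_T\phi_s=T(s)$. For $\nu,\theta\in\mathbb R$, choose

$$
T(s)=(1-\cos2\pi s)\,(1-\cos(\nu s+\theta))\ge0.
$$

Take $\zeta>0$ with $\zeta\|h_T\|_\infty<1$, and set $p_k=(1-\zeta h_T)\phi_k$ for integers $k$. Since $T(k)=0$, each $p_k$ is a probability density. For all $\beta>1$,

$$
\Lambda_\beta(p_k\|p_l)=e^{\rho\beta(\beta-1)(k-l)^2}\big(1-\zeta\,T(\beta k+(1-\beta)l)\big)\le e^{\rho\beta(\beta-1)(k-l)^2}.
$$

Let $x=x'\cup g$ with $K$ new records $g$. The mechanism $b_y=p_{|y\cap g|}$ is then $\rho$-zCDP.

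**Effect on the divergence.** Let $\psi(u)=u^\alpha$ or $\psi(u)=\max\{u-\alpha,0\}$, according to the choice of $\Psi$. Define

$$
L(z)=\frac{\mathbb E\phi_N(z)}{\phi_0(z)}=P(e^{2\rho z}),\qquad W=\psi(L)\,\phi_0.
$$

The function $W$ is continuous and integrable. The factor $1-\zeta h_T$ cancels in the likelihood ratio, so

$$
\Psi(m_x\|m_{x'})=\Psi(\mathbb E\phi_N\|\phi_0)-\zeta\int Wh_T.
$$

Suppose, for contradiction, that $\int Wh_T\ge0$ for all $\nu,\theta$.

**Analytic continuation.** Let

$$
\chi(\nu)=e^{\nu^2/(4\rho)}\int W(z)e^{i\nu z}\,dz,\qquad
\Delta(\nu)=\chi(\nu)-\tfrac12\chi(\nu+2\pi)-\tfrac12\chi(\nu-2\pi).
$$

Expanding $T$ shows that

$$
\int Wh_T=\Delta(0)-\operatorname{Re}\big(e^{i\theta}\Delta(\nu)\big).
$$

Since $\theta$ is arbitrary, $|\Delta(\nu)|\le\Delta(0)$ for all $\nu$. Thus $\chi$ is continuous and has bounded second differences of step $2\pi$. Summing these differences twice gives $|\chi(\nu)|=O(1+\nu^2)$. By Fourier inversion,

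$$
W(z)=\frac1{2\pi}\int\chi(\nu)\,e^{-\nu^2/(4\rho)}e^{-i\nu z}\,d\nu.
$$

The right side is an entire function of $z$. Since $\phi_0$ is entire and has no zeros, $\psi(L)$ extends to an entire function $F\not\equiv0$.

**Case 1: Hockey stick divergence.** As $z\to-\infty$, we have $L(z)\to(1-r)^K<\alpha$. Hence $F$ vanishes on a half-line, contradicting the identity theorem.

**Case 2: Non-integer Rényi order.** The identity $F'L=\alpha FL'$ holds on $\mathbb R$, and therefore on $\mathbb C$. By Lemma D.1, $L$ has a simple complex zero $z_0$. The residue of $F'/F=\alpha L'/L$ at $z_0$ is then $\alpha$. This residue is also the order of vanishing of $F$ at $z_0$, which is an integer. This is a contradiction. ∎

## E Comparison with earlier bounds

We prove Proposition 4.1.

**Ordering.** Condition on the set of nonzero replicas in (2). Its size $l$ has law $\mathrm{Binom}(\alpha,w)$. For $l\ge1$, summing over this set,

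$$
\exp\Big(2\rho\sum_{i<j}N_iN_j\Big)\le\exp\Big(\rho(l-1)\sum_jN_j^2\Big)\le\frac1l\sum_je^{\rho\, l(l-1)N_j^2}.
$$

The case $l=0$ contributes 1 to both conditional expectations. Hence $G_\alpha(N)\le U_\alpha$.

The function $l\mapsto e^{\rho k^2l(l-1)}$ is convex. Bounding it by its chord on $[0,\alpha]$ gives

$$
U_\alpha\le1-w+w\,\mathbb E\big[e^{\rho\alpha(\alpha-1)N^2}\mid N\ge1\big]=J_\alpha.
$$

**Our bound.** Since $2\sum_{i<j}N_iN_j\le K(\alpha-1)\sum_iN_i$,

$$
1\le G_\alpha(N)\le\big(1-r+re^{\rho K(\alpha-1)}\big)^{\alpha K}.
$$

For the stated $\rho$, the right side is at most $(1+r^{1-c})^{\alpha K}$, which tends to 1.

**Mechanism-agnostic guarantees.** Keep only $l=\alpha$ and $N=K$, and use $w\ge r$. Then

$$
U_\alpha\ge r^Kw^{\alpha-1}e^{\rho K^2\alpha(\alpha-1)}\ge r^{K+\alpha-1-cK\alpha},
$$

which diverges for $c>c_1$. We have $c_1<1$ because $(K-1)(\alpha-1)>0$.

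**Post-hoc bounds.** The weak triangle inequality [3, 7] states that, for orders greater than 1 with $(1-1/\beta')(1-1/\beta'')=1-1/\beta$,

$$
D_\beta(f\|h)\le\frac{\beta(\beta'-1)}{\beta'(\beta-1)}D_{\beta'}(f\|g)+D_{\beta''}(g\|h).
$$

Both coefficients are at least 1. After $K-1$ applications, the resulting orders satisfy $\prod_{m=1}^K(1-1/\beta_m)=1-1/\alpha$. One of them is therefore at least $\beta_*=1+K(\alpha-1)/c_2$.

The single-record curve must cover the Gaussian mechanism, and $D_\beta$ is nondecreasing in $\beta$. Every post-hoc bound is thus at least

$$
D_{\beta_*}\big((1-r)\phi_0+r\phi_1\,\|\,\phi_0\big)
\ge\frac{\log\big(r^{\beta_*}e^{\rho\beta_*(\beta_*-1)}\big)}{\beta_*-1}
=\frac{\beta_*}{\beta_*-1}\Big(\frac c{c_2}-1\Big)\log\frac1r.
$$

This diverges for $c>c_2$. Finally, $c_2<1$ follows from $(1+u)^{1/K}<1+u/K$ at $u=1/(\alpha-1)$. ∎
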